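# Quadratic problems with two quadratic constraints, one of them convex: a short proof of strong duality under a null-vector condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a quadratic function under one arbitrary and one convex quadratic inequality. We assume that the Slater condition holds and that adding some nonnegative multiple of the first constraint makes the objective strictly convex. Hamdi, Taati and Almaadeed proved that a null-vector condition on the data then guarantees strong Lagrangian duality and exactness of a convex quadratic relaxation and of the semidefinite relaxation. We give a short, self-contained proof of this theorem. Both Lagrange multipliers come from one lemma on signs, which uses only the intermediate value theorem. No separation theorem, KKT system or optimal solution of a relaxation is needed. We also recover their exactness criteria that are stated in terms of a solution of the relaxation.

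**Mathematics Subject Classification.** 90C20, 90C22, 90C26, 90C46.

*Keywords.* Quadratically constrained quadratic programming, convex quadratic relaxation, strong duality, SDO-relaxation, connectedness.

## 1. Introduction

This paper concerns the problem

$$
\begin{aligned}
p^*:=\inf\quad & q_1(x):=x^TAx+2a^Tx\\
\text{s.t.}\quad & q_2(x):=x^TBx+2b^Tx+\beta\le 0,\\
& q_3(x):=x^TCx+2d^Tx+\gamma\le 0,
\end{aligned}\tag{P}
$$

with real symmetric $n\times n$ matrices $A,B,C$, vectors $a,b,d\in\mathbb R^n$ and scalars $\beta,\gamma$. We always assume $C\succeq0$, while $A$ and $B$ may both be indefinite. Special cases include the trust-region subproblem, the generalized trust-region subproblem (GTRS), in which $q_3$ is absent, and the Celis–Dennis–Tapia problem [2].

Problem (P) can have a duality gap, and several conditions are known to exclude one. For a ball with additional convex constraints, Jeyakumar and Li [7] gave a dimension condition. Ho-Nguyen and Kılınç-Karzan [5] obtained an exact convex relaxation from a weaker condition, which asks for one suitable eigenvector. Related conditions appear in Bomze, Jeyakumar and Li [1] and, for strictly convex $q_2$, in recent work of Huy et al. [6]. For the GTRS, Jiang and Li [8] found a convex quadratic reformulation, which Wang and Kılınç-Karzan [13] explained by a convex hull theorem.

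Hamdi, Taati and Almaadeed [4] joined these two lines of work. They assume the Slater condition and that $A+\hat\lambda B\succ0$ for some $\hat\lambda\ge0$, and they attach a convex quadratic relaxation (CQR) to (P). Their main theorem [4, Thm. 4.1] adds a null-vector condition (Condition 3 below). It concludes that the CQR and the semidefinite optimization (SDO) relaxation are exact and that strong duality holds. The proof solves the CQR, writes down its KKT system, and modifies the solution according to which constraints are active.

We prove the same theorem by looking at the sets

$$
S_\lambda=\{x:\ q_3(x)\le0,\ \ q_1(x)+\lambda q_2(x)<p^*\}
$$

for those $\lambda\ge0$ with $A+\lambda B\succeq0$. Each $S_\lambda$ is convex and misses the quadric $q_2=0$, so it lies on one side of that quadric. As long as the sets are nonempty, the side cannot change with $\lambda$. The hypotheses force opposite sides at the two ends of the range of $\lambda$. Hence some $S_\lambda$ is empty, and this $\lambda$ is the multiplier of $q_2$. The same reasoning then gives the multiplier of $q_3$.

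Both ingredients have a history. Moving along a null vector is the device of [4, 5, 13]. Connectedness of an interval of multipliers underlies the elementary minimax proofs of Joó [9] and Komiya [10]; see also [3]. In quadratic optimization, connectedness was used by Yuan [15], and by Tuy and Tuan [12] through a topological minimax theorem. Our contribution is to apply it directly to (P) at the level $p^*$, where a single lemma replaces both the rounding of a relaxed solution and convex duality.

Section 2 defines the relaxations, and Section 3 proves the main theorem. Section 4 derives the solution-based criteria of [4] and compares our proof with earlier ones. The references are cited for credit only; no proof depends on them.

**Notations.** We write $A\succeq0$ and $A\succ0$ for positive semidefiniteness and definiteness, and $A\bullet B=\operatorname{trace}(AB)$. We also put $L_\lambda:=q_1+\lambda q_2$ and $K:=\{x:q_3(x)\le0\}$. The set $K$ is closed and convex.

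## 2. Convex quadratic relaxations

We work under the two assumptions of [4].

**Assumption 2.1.** *For some $\hat\lambda\ge0$, the matrix $A+\hat\lambda B$ is positive definite.*

**Assumption 2.2.** *Some point $\hat x$ satisfies $q_2(\hat x)<0$ and $q_3(\hat x)<0$.*

The set $I:=\{\lambda\ge0:A+\lambda B\succeq0\}$ is closed and convex. It contains $\hat\lambda$ and all slightly larger numbers, and it is unbounded exactly when $B\succeq0$. Thus one of the following holds.

**Condition 1.** $B\not\succeq0$ and $I=[\lambda_1,\lambda_2]$, where $0\le\lambda_1\le\hat\lambda<\lambda_2$.

**Condition 2.** $B\succeq0$ and $I=[\lambda_1,\infty)$, where $0\le\lambda_1\le\hat\lambda$.

Our $\lambda_1$ is called $\hat\lambda_1$ in [4]. The CQRs for the two conditions are, respectively,

$$
\inf_{x,t}\{t:\ L_{\lambda_1}(x)\le t,\ L_{\lambda_2}(x)\le t,\ q_3(x)\le0\},\tag{P$_1$}
$$

$$
\inf_x\{L_{\lambda_1}(x):\ q_2(x)\le0,\ q_3(x)\le0\}.\tag{P$_2$}
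$$

We call the applicable one *the CQR* and denote its value by $v$. In both cases it is the problem of minimizing $h:=\sup_{\lambda\in I}L_\lambda$ over $K$, because

$$
h(x)=\begin{cases}
L_{\lambda_1}(x)&\text{if }q_2(x)\le0,\\
L_{\lambda_2}(x)&\text{if }q_2(x)\ge0\text{ and Condition 1 holds},\\
+\infty&\text{if }q_2(x)>0\text{ and Condition 2 holds}.
\end{cases}\tag{2.1}
$$

Since $h\le q_1$ on the feasible set of (P), we have $v\le p^*$.

Let $M_i$ be the symmetric matrix with $q_i(x)=y^TM_iy$ for $y=(x^T,1)^T$, and let $E=\operatorname{diag}(0,\dots,0,1)$. The SDO-relaxation and the Lagrangian dual of (P) are

$$
p_r^*:=\inf\{M_1\bullet X:\ M_2\bullet X\le0,\ M_3\bullet X\le0,\ E\bullet X=1,\ X\succeq0\},
$$

$$
d^*:=\sup_{\lambda,\mu\ge0}\ \inf_x\ \{q_1(x)+\lambda q_2(x)+\mu q_3(x)\}.
$$

Taking $X=yy^T$ gives $p_r^*\le p^*$, and weak duality gives $d^*\le p^*$. The next two lemmas are routine.

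**Lemma 2.3.** *Under Assumptions 2.1 and 2.2, $p^*$ is finite and attained.*

*Proof.* The feasible set is closed and nonempty. On it $q_1\ge L_{\hat\lambda}$, and $L_{\hat\lambda}(x)\to\infty$ as $\|x\|\to\infty$. $\square$

**Lemma 2.4.** *Let Assumptions 2.1 and 2.2 hold, and suppose that $\lambda^*\in I$ and $\mu^*\ge0$ satisfy*

$$
q_1(x)+\lambda^*q_2(x)+\mu^*q_3(x)\ge p^*\qquad\text{for all }x\in\mathbb R^n.\tag{2.2}
$$

*Then $v=p_r^*=d^*=p^*$, and $(\lambda^*,\mu^*)$ solves the Lagrangian dual.*

*Proof.* The claims about the dual are immediate. On $K$ we have $h\ge L_{\lambda^*}\ge p^*$, so $v\ge p^*$.

Put $N:=M_1+\lambda^*M_2+\mu^*M_3-p^*E$. By (2.2), $y^TNy\ge0$ whenever the last entry of $y$ is $1$. Scaling and continuity give $N\succeq0$. Hence every SDO-feasible $X$ satisfies $M_1\bullet X-p^*\ge N\bullet X\ge0$. $\square$

## 3. Global minimization and strong duality

The hypothesis on the data is the following.

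**Condition 3.** For each positive (finite) endpoint $\lambda$ of $I$ there is a vector $z\ne0$ such that

$$
(A+\lambda B)z=0,\qquad Cz=0,\qquad (a+\lambda b)^Tz\le0,\qquad d^Tz\le0.
$$

This states the three alternatives of [4, Cond. 3] at once. When $A\succeq0$ and $B\succeq0$, a case set aside in [4], the condition is vacuous.

We will obtain (2.2) by applying the next lemma twice.

**Lemma 3.1.** *Let $\Omega\subseteq\mathbb R^n$ be convex, $J\subseteq\mathbb R$ an interval and $p\in\mathbb R$. Let $f,g:\mathbb R^n\to\mathbb R$ be continuous, with $f+\lambda g$ convex for every $\lambda\in J$. Suppose that $f\ge p$ at all zeros of $g$ in $\Omega$. If the sets*

$$
S_\lambda:=\{x\in\Omega:\ f(x)+\lambda g(x)<p\},\qquad\lambda\in J,
$$

*are all nonempty, then $g$ is positive on all of them or negative on all of them.*

*Proof.* The set $S_\lambda$ is convex and contains no zero of $g$. By the intermediate value theorem, $g$ has a constant sign $\sigma(\lambda)$ on it. A point of $S_\lambda$ also lies in $S_{\lambda'}$ for all $\lambda'\in J$ near $\lambda$. So $\sigma$ is locally constant on the interval $J$, and hence constant. $\square$

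**Theorem 3.2** ([4, Thm. 4.1]). *Let $C\succeq0$, and let Assumptions 2.1, 2.2 and Condition 3 hold. Then (2.2) holds for some $\lambda^*\in I$ and $\mu^*\ge0$. Consequently, the CQR and the SDO-relaxation are exact, strong duality holds for (P), and the Lagrangian dual is solvable.*

*Proof.* *Step 1: the multiplier of $q_2$.* Lemma 3.1 applies with $(\Omega,J,f,g,p)=(K,I,q_1,q_2,p^*)$, since the zeros of $q_2$ in $K$ are feasible for (P). Suppose that every $S_\lambda$ is nonempty. We show that $q_2$ takes both signs on these sets.

Let $\lambda$ be a positive endpoint of $I$, let $z$ be its vector from Condition 3, and take $x\in S_\lambda$. Then

$$
L_\lambda(x+\alpha z)=L_\lambda(x)+2\alpha(a+\lambda b)^Tz,\qquad q_3(x+\alpha z)=q_3(x)+2\alpha d^Tz,\tag{3.1}
$$

so $x+\alpha z\in S_\lambda$ for all $\alpha\ge0$. The coefficient of $\alpha^2$ in $q_2(x+\alpha z)$ is $z^TBz$, and

$$
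(\hat\lambda-\lambda)\,z^TBz=z^T(A+\hat\lambda B)z>0.\tag{3.2}
$$

For large $\alpha$, therefore, $q_2(x+\alpha z)$ is positive if $\lambda=\lambda_1$ and negative if $\lambda=\lambda_2$.

It remains to supply the positive sign when $\lambda_1=0$ and the negative sign when $I$ is unbounded. If $\lambda_1=0$, a point of $S_0$ has $q_1<p^*$ and $q_3\le0$, so it has $q_2>0$. If $I$ is unbounded, then $\hat x\in S_\lambda$ for large $\lambda$, and $q_2(\hat x)<0$.

Thus both signs occur, contrary to Lemma 3.1. So $S_{\lambda^*}$ is empty for some $\lambda^*\in I$. In other words, $L_{\lambda^*}\ge p^*$ on $K$.

*Step 2: the multiplier of $q_3$.* By Step 1, Lemma 3.1 applies with $(\Omega,J,f,g,p)=(\mathbb R^n,[0,\infty),L_{\lambda^*},q_3,p^*)$. Its sets are now

$$
T_\mu:=\{x:\ L_{\lambda^*}(x)+\mu q_3(x)<p^*\}.
$$

Step 1 shows that $q_3>0$ on $T_0$. On the other hand, $\hat x\in T_\mu$ for large $\mu$, and $q_3(\hat x)<0$. Hence some $T_{\mu^*}$ is empty, which is (2.2). Lemma 2.4 gives the remaining claims. $\square$

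The sign computation (3.2) is the one in [11, Lem. 2.5] and [4, Prop. 3.3]. The global optimality conditions follow in the usual way.

**Corollary 3.3** ([4, Cor. 4.7]). *Under the hypotheses of Theorem 3.2, a feasible point $x^*$ solves (P) if and only if there are $\lambda,\mu\ge0$ with*

$$
(A+\lambda B+\mu C)x^*=-(a+\lambda b+\mu d),\qquad A+\lambda B+\mu C\succeq0,\qquad \lambda q_2(x^*)=\mu q_3(x^*)=0.
$$

*Proof.* The conditions say that $x^*$ minimizes $\ell:=q_1+\lambda q_2+\mu q_3$ over $\mathbb R^n$ and that $\ell(x^*)=q_1(x^*)$. They are sufficient because $\ell\le q_1$ on the feasible set. Conversely, if $x^*$ is optimal, the multipliers of Theorem 3.2 give $p^*\le\inf\ell\le\ell(x^*)\le q_1(x^*)=p^*$. $\square$

**Example 3.4.** We illustrate Step 1 with the data of [6, Exs. 3.6 and 3.8]. Let $n=1$, $q_1=-x^2+x$ and $q_2=x^2-1$, so that $I=[1,\infty)$.

For $q_3=x$, Condition 3 holds with $z=-1$, and $p^*=-2$. Here

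$$
S_\lambda=\{x\le0:\ (x+1)\big((\lambda-1)x+2-\lambda\big)<0\}.
$$

This set lies in $\{q_2>0\}$ for $1\le\lambda<3/2$ and in $\{q_2<0\}$ for $\lambda>3/2$. It is empty at $\lambda^*=3/2$.

For $q_3=-x$, Condition 3 fails and $p^*=0$. Now $S_\lambda=[0,1)$ for every $\lambda\in I$, so the sign is always negative. The CQR is not exact, since $v=-1$.

## 4. Conditions based on an optimal solution of the CQR

We now drop Condition 3 and recover the remaining exactness theorems of [4]. This section is not needed for Theorem 3.2.

A *solution of the CQR* means a minimizer $x^*$ of $h$ over $K$; in (P$_1$) it comes with $t^*=h(x^*)$. A solution exists because $h$ is lower semicontinuous, finite at $\hat x$, and bounded below by the coercive function $L_{\hat\lambda}$.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, the following are equivalent:*

1. *$v=p^*$;*
2. *some solution $x^*$ of the CQR satisfies $q_2(x^*)\le0$ and $\lambda_1q_2(x^*)=0$;*
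3. *inequality (2.2) holds for some $\lambda^*\in I$ and $\mu^*\ge0$.*

*Every point $x^*$ as in (2) solves (P).*

*Proof.* A point $x^*$ as in (2) is feasible for (P), and $q_1(x^*)=h(x^*)=v\le p^*$. So it solves (P), and (1) holds. Conversely, if (1) holds and $x^*$ solves (P), then

$$
v\le h(x^*)=p^*+\lambda_1q_2(x^*)\le p^*=v,
$$

which gives (2).

Lemma 2.4 shows that (3) implies (1). Finally, assume (1), so that $h\ge p^*$ on $K$. By (2.1), $q_2>0$ on $S_{\lambda_1}$ and, under Condition 1, $q_2<0$ on $S_{\lambda_2}$. Condition 3 was used in the proof of Theorem 3.2 only to produce these two signs. The rest of that proof gives (3). $\square$

Under Condition 1 we have $L_{\lambda_2}-L_{\lambda_1}=(\lambda_2-\lambda_1)q_2$, so the sign of $q_2(x^*)$ tells which of the first two constraints of (P$_1$) are active. Under Condition 2 with $A\not\succeq0$ we have $\lambda_1>0$. With these translations, Theorem 4.1 and Lemma 2.4 contain [4, Thms. 3.1 and 3.2].

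The next statement collects the rounding rules of [4].

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold, and let $x^*$ be a solution of the CQR with $q_2(x^*)\ne0$. Put $\lambda=\lambda_1$ if $q_2(x^*)<0$ and $\lambda=\lambda_2$ if $q_2(x^*)>0$. Suppose that $z\ne0$ satisfies $(A+\lambda B)z=0$. Then the equation $q_2(x^*+\alpha z)=0$ has one positive and one negative root.*

*Suppose further that a root $\alpha$ satisfies $q_3(x^*+\alpha z)\le0$, and that $q_3(x^*)<0$ or $\alpha(a+\lambda b)^Tz\le0$. Then $x^*+\alpha z$ solves (P), and statements (1)–(3) of Theorem 4.1 hold.*

*Proof.* The case $q_2(x^*)>0$ occurs only under Condition 1, so $\lambda$ is well defined. By (3.2), $z^TBz$ and $q_2(x^*)$ have opposite signs, which gives the two roots.

By (2.1), $h=L_\lambda$ near $x^*$. If $q_3(x^*)<0$, then $x^*$ is an unconstrained local minimizer of $L_\lambda$. Hence $a+\lambda b=-(A+\lambda B)x^*$, and so $(a+\lambda b)^Tz=0$. Thus $\alpha(a+\lambda b)^Tz\le0$ in either case.

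The point $\bar x:=x^*+\alpha z$ is feasible for (P), and the first identity in (3.1) gives

$$
q_1(\bar x)=L_\lambda(\bar x)\le L_\lambda(x^*)=v\le p^*.
$$

So $\bar x$ solves (P) and $v=p^*$. $\square$

**Remark 4.3.** These two theorems cover all twelve items of [4, Thms. 3.4 and 3.5].

- Items (1), (5) of the first and Item (1) of the second are instances of Theorem 4.1(2).
- Items (2), (3), (6), (7) of the first and Items (2), (3) of the second assume $Cz=0$, together with $q_3(x^*)<0$ or $(a+\lambda b)^Tz=0$. Choose the sign of $z$ so that $d^Tz\le0$, and apply Theorem 4.2 with the positive root.
- Items (4), (8) of the first and Item (4) of the second assume that $q_3(x^*)<0$ and that a root $\alpha$ lies between the two roots of $q_3(x^*+\alpha z)=0$. Apply Theorem 4.2 with that root.

Under Condition 3, every solution of the CQR either satisfies Theorem 4.1(2) or falls under Theorem 4.2 with the positive root. A solution of (P) can then be recovered from any solution of the CQR.

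### 4.1. Comparison with related proofs

In [4], Theorem 3.2 is the last link in a chain. The chain includes solvability of the CQRs, which invokes [8], a KKT system for each CQR, and the case analysis summarized in Remark 4.3. The proof in Section 3 uses none of these steps.

The shortest alternative we know combines two separate tools. The first is to move a point of the CQR along a null vector until it reaches $q_2=0$. This is done in [5, Thm. 4] for a ball with conic constraints, and in [13, Lem. 3 and Rem. 4] for the GTRS. It proves only that $v=p^*$. The second tool is the Lagrange multiplier theorem for convex programs, which is then needed to obtain (2.2). Lemma 3.1 does the work of both. The null vector has only to show a sign at infinity, and the multiplier theorem is not invoked.

Huy et al. [6, Thms. 3.1 and 5.1] allow any number of convex quadratic constraints, but require one of them to be strictly convex. Through a family of parametric programs, they prove that the sum of the joint range and the nonnegative orthant is convex. They then apply a generalized S-lemma. That argument does not treat indefinite $B$. The framework of [14] applies to general quadratically constrained programs. It relies on conic duality, a minimax theorem and the faces of the set of convex multipliers.

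In its method, our proof is closest to the topological approach of Tuy and Tuan [12]. Lemma 3.1 is an elementary instance of the level set method [3, 9, 10], and we claim no novelty for that principle. The duality theorem [12, Thm. 4], as restated in [6, Ex. 5.4], has a strict convexity hypothesis at a dual maximizer. That example satisfies Condition 3 but violates this hypothesis.

## 5. Conclusions

For problem (P) with $C\succeq0$, under Assumptions 2.1, 2.2 and Condition 3, we have proved strong duality with dual attainment and exactness of the CQR and the SDO-relaxation. The proof rests on one observation, used once for each constraint: a family of nonempty convex sublevel sets cannot pass from one side of the constraint surface to the other. Without Condition 3, the same observation shows that exactness of the CQR implies strong duality.

Convexity of the sets $S_\lambda$ enters only through their connectedness. It would be interesting to find weaker conditions on the data that keep these sets connected when $q_3$ is nonconvex.
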